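\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,mathtools,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate]{label=\textit{(\roman*)}}

\newtheorem{maintheorem}{Theorem}
\newtheorem{maincorollary}[maintheorem]{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\DeclareMathOperator{\hyp}{hyp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kn}{\mathbf{K}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mhyp}{\overline{\hyp}}

\title{Higher hyperbolicity deficits and the exponential cost\\ of low-dimensional approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

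\begin{document}
\maketitle

\begin{abstract}
By Gromov's tree approximation lemma, an $N$-point metric whose four-point hyperbolicity deficits are at most $1$ is within $O(\log N)$ of a tree metric.
We study the same question for the $m$-th hyperbolicity deficit, the $(2m+2)$-point invariant whose vanishing characterizes combinatorial dimension at most $m$.
For every fixed $m\geq2$, we construct $N$-point metrics with deficits at most $1$ whose uniform distance from all metrics of dimension at most $m$ is exponential in $N$.
For every fixed $m\geq5$, we show that the worst case is $2^{\Theta(N^2)}$.
For metric measure spaces of diameter at most $1$, a small mean deficit $\eta$ still forces Gromov--Wasserstein proximity to a space of dimension at most $m$.
For $m\geq2$, however, the distance can be at least a constant times $1/\log^2(1/\eta)$, and no power law holds even if a fixed larger dimension is allowed.
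Exponential examples also occur among binary sequences with the Hamming distance.
\end{abstract}

\section{Introduction}

Let $(X,d_X)$ be a metric space, let $m\geq1$, and set $n\coloneqq2m+2$.
For $\mathbf{x}\in X^n$ and a permutation $\alpha$ of $\{1,\dots,n\}$, write $p_\alpha(\mathbf{x})\coloneqq\sum_i d_X(x_i,x_{\alpha(i)})$.
Let $P_{(1)}\geq P_{(2)}$ be the two largest of these $n!$ numbers, counted with multiplicity.
The \emph{$m$-th hyperbolicity deficit} and its supremum are
\[
\hyp_m(\mathbf{x})\coloneqq\tfrac12\bigl(P_{(1)}-P_{(2)}\bigr),
\qquad
\hyp_m(X)\coloneqq\sup_{\mathbf{x}\in X^n}\hyp_m(\mathbf{x}).
\]
For $m=1$ this is the four-point deficit.
By a theorem of Dress \cite[Thm.~9]{Dre}, $\hyp_m(X)=0$ if and only if the tight span of every finite subset of $X$ has dimension at most $m$.
We then say that $X$ has \emph{(combinatorial) dimension at most $m$}, and we use the same words for pseudometrics.
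The condition $\hyp_m(X)\leq\delta$ is the $(m,\delta)$-hyperbolicity of J{\o}rgensen and Lang \cite{JL}.

Bleher, G\'omez, M\'emoli, Neumann and Ott \cite{BGMNO} propose to study data through the distributions of such quantities.
In their terminology, an \emph{$n$-invariant} is a measurable function $F$ on the cone $\Kn_n$ of $n$-point distance matrices.
On a metric measure space (mm-space), its distribution $\nu_F$ is the law of its value on $n$ independent random points.
They show that $\hyp_m$ is a Lipschitz $n$-invariant and give sample sizes for estimating its distribution in the Wasserstein distances $\W_p$.

Suppose that the deficits turn out to be small. Is the space then close to one of dimension at most $m$?
For trees there are two strong answers.
Gromov's lemma \cite{Gro} gives a uniform error that is logarithmic in the number of points.
The theorem of Chatterjee and Sloman \cite{CS}, in the sharp form due to Yim \cite{Yim}, bounds the mean error by a constant times the square root of the mean deficit when the diameter is bounded.
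We show that both statements survive qualitatively for $m\geq2$, but that both rates fail by at least an exponential.

\paragraph{Uniform approximation.}
For a finite metric space $X$, let $e_m(X)$ be the infimum of $\|d_X-d'\|_\infty$ over all pseudometrics $d'$ on $X$ of dimension at most $m$.
This is twice the Gromov--Hausdorff distance from $X$ to the class of such spaces.
Put
\[
A_m(N)\coloneqq\sup\{e_m(X): |X|\leq N,\ \hyp_m(X)\leq1\}.
\]
Gromov's lemma says that $A_1(N)=O(\log N)$. Our main result is the following.

\begin{maintheorem}\label{thm:uniform}
Fix $m\geq2$. There are $c,C>0$, depending only on $m$, such that for all sufficiently large $N$,
\[
c\,2^{N/6}\leq A_m(N)\leq2^{CN^2}.
\]
If $m\geq5$, then also $A_m(N)\geq2^{cN^2}$, so that $A_m(N)=2^{\Theta(N^2)}$.
The spaces giving the lower bounds satisfy $e_m(X)\geq c\diam(X)$.
\end{maintheorem}

Both lower bounds use the same mechanism.
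Near a suitable metric, the condition $\hyp_m=0$ forces a long chain of exact linear relations $\xi_{j+1}=2\xi_j$ between combinations of distances, together with $\xi_0\leq0$.
The metric itself has $\xi_j\approx2^j$.
It violates these conditions only by a bounded amount, but a correction at the start of the chain is doubled at every step.
For $m=2$ the chain comes from repeated squaring on a projective line.
For $m=5$ we fit a chain of length proportional to $N^2$ into $N$ points.
Theorem~\ref{thm:uniform} is proved in Sections~\ref{sec:rank-two}--\ref{sec:uniform}.

\paragraph{Hyperbolicity distributions.}
We compare mm-spaces by the Gromov--Wasserstein distance $\GW$ of order $1$.
The qualitative part of the Chatterjee--Sloman theorem holds for a large class of invariants, which includes every $\hyp_m$.
It is a short consequence of a known removal lemma.

\begin{maintheorem}\label{thm:inverse}
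Let $n\geq2$, and let $F\colon\Kn_n\to[0,\infty)$ be continuous and vanish on every matrix with a zero off-diagonal entry.
For every $\epsilon>0$ there is $\eta>0$ such that every mm-space $X$ with $\diam(X)\leq1$ and $\W_1(\nu_F,\delta_0)\leq\eta$ is within $\GW$-distance $\epsilon$ of a finite mm-space on which $F$ vanishes identically.
\end{maintheorem}

Write $\mhyp_m(X)\coloneqq\W_1(\nu_{\hyp_m},\delta_0)$ for the mean deficit.
Let $\bar e_m(X)$ be the infimum of $\GW(X,Y)$ over all bounded mm-spaces $Y$ of dimension at most $m$.
For $m'\geq m$, the best possible rate is
\[
\omega_{m,m'}(\eta)\coloneqq\sup\{\bar e_{m'}(X):\diam(X)\leq1,\ \mhyp_m(X)\leq\eta\}.
\]
By Theorem~\ref{thm:inverse}, it tends to $0$ with $\eta$.

\begin{maintheorem}\label{thm:rates}
Fix $m\geq2$. The following hold for all sufficiently small $\eta$, with constants $c,C>0$ depending only on the fixed parameters.
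\begin{enumerate}
\item We have $\omega_{m,m}(\eta)\geq c/\log^2(1/\eta)$. If $m\geq5$, then $\omega_{m,m}(\eta)\geq c/\log(1/\eta)$.
Both bounds are witnessed by spaces all of whose deficits are at most $\eta$.
\item Fix $a\geq1$ and $s>0$. Restrict the supremum defining $\omega_{m,m}(\eta)$ to spaces that, for every $0<r\leq1$, can be partitioned into at most $ar^{-s}$ Borel sets of diameter at most $r$.
The restricted supremum lies between $c(\log(1/\eta))^{-2-1/s}$ and $C(\log(1/\eta))^{-1/(2s)}$.
\item For every fixed $m'\geq m$, we have $\omega_{m,m'}(\eta)\geq\exp\bigl(-C\sqrt{\log(1/\eta)}\bigr)$.
\end{enumerate}
\end{maintheorem}

Thus a bound on the deficits certifies an approximation error $\epsilon$ in dimension $m\geq2$ only if it is exponentially small in a power of $1/\epsilon$.
Theorems~\ref{thm:inverse} and~\ref{thm:rates} are proved in Section~\ref{sec:mean}.

\paragraph{Application to sequence data.}
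The obstruction is present in Hamming geometry, the setting of the applications in \cite{BGMNO}.

\begin{maincorollary}\label{cor:hamming}
Fix $m\geq2$. There are $c,C>0$ such that, for all sufficiently large $L$, some set $X\subset\{0,1\}^L$ of at most $C\log L$ words satisfies, in the Hamming distance,
\[
\hyp_m(X)\leq C
\qquad\text{and}\qquad
e_m(X)\geq cL/\log^2L.
\]
\end{maincorollary}

For comparison, $O(\log L)$ words with bounded four-point deficits fit a tree with error $O(\log\log L)$.

Three questions remain open.
We do not determine the order of $\log A_m(N)$ for $m=2,3,4$.
We give no explicit upper bound for $\omega_{m,m}$ without a covering assumption.
We also do not know whether allowing a larger dimension restores a polynomial bound for \emph{uniform} approximation.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} reduces the lower bounds to statements about weighted complete graphs.
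Sections~\ref{sec:rank-two} and~\ref{sec:quadratic} contain the two constructions.
Section~\ref{sec:uniform} treats uniform approximation, Section~\ref{sec:mean} approximation in the mean, and Section~\ref{sec:hamming} Hamming geometry.

\section{Related work}\label{sec:related}

\paragraph{Approximation by trees.}
Chatterjee and Sloman \cite{CS} use the regularity lemma to approximate Gromov products of small average hyperbolicity by those of a tree, and ask for useful bounds.
Yim and Gilbert \cite{YG} bound the total fitting error of a finite metric by a sum of its deficits.
Yim \cite{Yim} proves the optimal square-root bound in the setting of \cite{CS}.
He also shows that the mean error is $O(\delta)$ for finite $\delta$-hyperbolic spaces, whatever their size.
By Theorem~\ref{thm:rates}\textit{(i)}, neither of Yim's bounds extends to $m\geq2$.

\paragraph{Higher-rank hyperbolicity.}
J{\o}rgensen and Lang \cite{JL} extend several basic properties of Gromov hyperbolic spaces to $(m,\delta)$-hyperbolic spaces.
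In particular, their asymptotic cones have dimension at most $m$ \cite[Prop.~2.7]{JL}.
This is the closest earlier approximation statement that we know of, and it gives no dependence on the number of points.
Finite subsets of higher-rank spaces are also modelled on median algebras and cube complexes \cite{Bow,BHS}, but those models are not required to preserve distances up to an additive error.

\paragraph{Tropical and projective constructions.}
The four-point condition is the tropical form of the vanishing of a $4\times4$ Pfaffian \cite{SS}.
Our first construction uses $6\times6$ Pfaffians in the same spirit.
Encoding repeated squaring by incidences goes back to von Staudt, and Goodman, Pollack and Sturmfels \cite{GPS} use it to obtain configurations of doubly exponential spread.
The invariance of abstract cross-ratios under perspectivities is familiar from matroid theory \cite{DW}.
Our second construction uses a chain of quadratically many doublings, as do small simplicial complexes with large torsion \cite{New}.
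The new task is to impose these relations through $\hyp_m=0$ while keeping the deficit of \emph{every} tuple bounded.

\paragraph{Removal lemmas and metric testing.}
Theorem~\ref{thm:inverse} rests on the testability of hereditary properties \cite{AS,AT}.
Theorem~\ref{thm:rates}\textit{(iii)} uses the graphs of Ruzsa and Szemer\'edi \cite{RS}, built from Behrend's sets \cite{Beh,Alo}.
Bao, Kannan and Waingarten \cite{BKW} use such graphs for testing the triangle inequality, and Tan and Teske \cite{TT} characterize testability for a broad class of locally defined metric properties.
These two papers count the entries that must be changed, whereas we measure the size of the changes.

\section{Preliminaries}\label{sec:prelim}

Unless stated otherwise, $n=2m+2$.
The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line.

\subsection{Deficits and distances}

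An mm-space is a complete separable metric space with a Borel probability measure.
For bounded mm-spaces, the Gromov--Wasserstein distance \cite{Mem} is
\[
\GW(X,Y)\coloneqq\frac12\inf_\pi\iint|d_X(x,x')-d_Y(y,y')|\,d\pi(x,y)\,d\pi(x',y'),
\]
where $\pi$ runs over the couplings of the two measures.

If $d_X(x_i,x_j)=0$ for some $i\neq j$, then $p_\alpha=p_{\alpha\circ(ij)}$ for all $\alpha$, so $\hyp_m(\mathbf{x})=0$.
Since each $p_\alpha$ has $n$ terms,
\begin{equation}\label{eq:lip}
|\hyp_m(M)-\hyp_m(M')|\leq n\|M-M'\|_\infty\qquad(M,M'\in\Kn_n).
\end{equation}
In particular, Theorem~\ref{thm:inverse} applies to $F=\hyp_m$.

\subsection{Weightings}

It is convenient to drop the triangle inequality.
A \emph{weighting} on a finite set $V$ is a real function $w$ on the two-element subsets of $V$.
Let $S\subset V$ have $n$ elements.
The weight of a derangement $\alpha$ of $S$, that is, a permutation without fixed points, is $\sum_{x\in S}w(x,\alpha x)$.
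Let $\gap_w(S)$ be half the difference between the two largest weights, counted with multiplicity.
Put $h_m(w)\coloneqq\max_{|S|=n}\gap_w(S)$, and call $w$ \emph{$m$-exact} if $h_m(w)=0$.
For a perfect matching $\cM$ of $S$, let $w(\cM)$ be the sum of the weights of its edges.
The corresponding involution has weight $2w(\cM)$.

\begin{lemma}\label{lem:potential}
Suppose that $\gap_w(S)>0$.
Then the heaviest derangement of $S$ is a perfect matching $\cM$, and
$\gap_w(S)\leq w(\cM)-w(\cM')$ for every other perfect matching $\cM'$.
Moreover, there is $f\colon S\to\R$ such that $f(x)+f(x')\geq w(x,x')$ for all $x\neq x'$, with equality exactly on the edges of $\cM$.
\end{lemma}
\begin{proof}
A derangement and its inverse have equal weight, so the unique maximizer is an involution. This gives the first assertion.
Raise the weights of all pairs outside $\cM$ by a small positive amount, obtaining a weighting $\tilde w$ for which $\cM$ is still optimal.
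Duality for the assignment problem gives $u,v\colon S\to\R$ with $u(x)+v(x')\geq\tilde w(x,x')$ for $x\neq x'$, with equality whenever $xx'\in\cM$.
Take $f=(u+v)/2$.
\end{proof}

The next lemma is our source of exact relations.
A derangement \emph{follows} a graph if it sends every point to a neighbour.

\begin{lemma}\label{lem:force}
Suppose that $\gap_w(S)=0$.
Let $G$ be a bipartite graph on $S$ that has a perfect matching, and suppose that every derangement following $G$ is heavier than every derangement not following $G$.
Then the largest weight of a perfect matching of $G$ is attained at least twice.
\end{lemma}
\begin{proof}
The derangements following $G$ correspond to ordered pairs $(\cM,\cM')$ of perfect matchings of $G$, and have weight $w(\cM)+w(\cM')$.
A unique heaviest matching would therefore give a unique heaviest derangement.
\end{proof}

\subsection{Obstructions}

\begin{defn}
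A weighting $w$ is an \emph{$(m,T)$-obstruction} if $h_m(w)\leq4$ and no $m$-exact weighting $w'$ satisfies $\|w'-w\|_\infty\leq T$.
\end{defn}

The zero weighting is exact, so an $(m,T)$-obstruction has $\|w\|_\infty>T$.

\begin{lemma}\label{lem:suspend}
An $(m,T)$-obstruction $w$ on $N$ points extends to an $(m+1,T)$-obstruction on $N+2$ points of norm $(4n+6)\|w\|_\infty$.
\end{lemma}
\begin{proof}
Let $W=\|w\|_\infty$. Add points $z,z'$ to $V$, give the pair $zz'$ weight $(4n+6)W$, and give all other new pairs weight $0$.

Let $S$ be a set of $n+2$ points with positive gap and heaviest matching $\cM$.
The points $z,z'$ do not lie on two different edges of $\cM$, since exchanging them would give a tie.
So $\cM$ has $m+1$ edges inside $V$. Let $S_0$ be their union.
Every derangement of $S_0$ extends to $S$ by the remaining edge, and hence $\gap_w(S)\leq\gap_w(S_0)\leq4$.

Now let $\|w'-w\|_\infty\leq T$, and put $R=w'(z,z')\geq(4n+5)W$.
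All other pairs have $|w'|\leq2W$.
For any $n$-element set $S_0\subset V$, a derangement of $S_0\cup\{z,z'\}$ has $w'$-weight at least $2R-2nW$ if it exchanges $z$ and $z'$, and at most $R+2(n+2)W$ otherwise.
The first bound is larger, so $\gap_{w'}(S_0\cup\{z,z'\})=\gap_{w'}(S_0)$.
If $w'$ were $(m+1)$-exact, its restriction to $V$ would therefore be $m$-exact.
\end{proof}

\begin{lemma}\label{lem:metric}
Let $w$ be a weighting with $W=\|w\|_\infty>0$, and let $K\geq4nW$.
Then $d_X(x,x')\coloneqq K+w(x,x')$, for $x\neq x'$, defines a metric space $X$ with $\hyp_m(X)=h_m(w)$.
If no $m$-exact weighting is within distance $T$ of $w$, then $e_m(X)\geq T$.
\end{lemma}
\begin{proof}
The triangle inequality holds because $K+W\leq2(K-W)$.
Consider a pseudometric $d'=K+w'$ with $\|w'\|_\infty\leq2W$.
On $n$ distinct points, a derangement has $p_\alpha\geq n(K-2W)$.
A permutation with a fixed point has $p_\alpha\leq(n-1)(K+2W)$, which is smaller.
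Hence the largest deficit of $d'$ is $h_m(w')$.
Both claims follow, since the hypothesis of the second forces $T<W$.
\end{proof}

\section{Repeated squaring in dimension two}\label{sec:rank-two}

In this section we prove the following.

\begin{theorem}\label{thm:two}
For every integer $\ell\geq4$ there is a $(2,2^{\ell-3})$-obstruction on $6\ell+12$ points of norm at most $80\cdot2^\ell$.
\end{theorem}

The weights will be logarithms of symplectic pairings in $\R^4$.
A nearby exact weighting places a finite subset of the projective line on a tree, and the cross-ratios of this tree must respect certain projective involutions.
This forces the analogue of $\log2$ to be nonpositive, and then the same for $\log2^{2^\ell}$.

\subsection{The configuration}

Put $T=2^\ell$, $s_j=2^{2^j}$ for $0\leq j\leq\ell$, and $s=s_\ell=2^T$. Let
\[
P=\{\infty,0,1,s_0,\dots,s_\ell\}.
\]
Represent $p\in P$ by the column vector $\hat p=(p,1)$, with $\hat\infty=(1,0)$.
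Consider the following $\ell+1$ matrices $g$, each with a four-element set $Q_g\subset P$:
\[
g_*=\begin{pmatrix}-1&2\\0&1\end{pmatrix},\quad Q_{g_*}=\{\infty,0,1,2\};
\qquad
g_j=\begin{pmatrix}0&s_j^2\\1&0\end{pmatrix},\quad Q_{g_j}=\{\infty,0,1,s_j\}\quad(0\leq j<\ell).
\]
They act on the projective line by $p\mapsto2-p$ and $p\mapsto s_j^2/p$.
Each has trace zero and maps $Q_g$ into $P$.

On $\R^2\oplus\R^2$ take the skew form $\langle(u,u'),(v,v')\rangle=\det(u,v')+\det(u',v)$.
Our $N=6\ell+12$ points are labels for the vectors
\[
a_p=(\hat p,0),\quad b_p=(0,\hat p)\quad(p\in P),
\qquad
c^g_p=(\hat p,g\hat p)\quad(p\in Q_g).
\]
Different labels are different points, even when their vectors coincide.
Call a pair of points \emph{null} if the pairing of their vectors is zero.
For a fixed $g$, the identity $\det(u,gv)+\det(gu,v)=\operatorname{tr}(g)\det(u,v)$ shows that the null pairs among the $a_p$, $b_p$ and $c^g_p$ are exactly
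\begin{equation}\label{eq:null}
a_pa_q,\quad b_pb_q,\quad c^g_pc^g_q\quad(p\neq q),
\qquad\text{and}\qquad
a_pb_p,\quad b_pc^g_p,\quad a_{gp}c^g_p.
\end{equation}

We perturb the vectors so that no pairing vanishes.
List them as $v_1,\dots,v_N$. Their coordinates are integers of absolute value at most $s$.
Put $B=s^{40}$ and $\tilde v_i=Bv_i+((1,0),(0,i))$.
For $i\neq j$ we have
\[
\langle\tilde v_i,\tilde v_j\rangle=B^2\langle v_i,v_j\rangle+r_{ij},
\qquad
r_{ij}\equiv j-i\pmod B,
\qquad
1\leq|r_{ij}|\leq2(N+1)sB+N\leq s^2B.
\]
Define $w(i,j)\coloneqq\log_2|B^{-2}\langle\tilde v_i,\tilde v_j\rangle|$.
On null pairs, $-80T\leq w\leq-38T$.
On the other pairs, $w$ differs by at most $1$ from $\log_2|\langle v_i,v_j\rangle|\in[0,2T+2]$.
In particular, $\|w\|_\infty\leq80T$.

\begin{lemma}\label{lem:pfaffian}
$h_2(w)\leq\log_214<4$.
\end{lemma}
\begin{proof}
The pairings of any six vectors $\tilde v_i$ form a singular skew matrix, so its Pfaffian vanishes.
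The Pfaffian is a sum of $15$ terms, one for each perfect matching $\cM$, of absolute value $B^62^{w(\cM)}$.
The largest absolute value is therefore at most $14$ times the second largest.
Apply Lemma~\ref{lem:potential}.
\end{proof}

\subsection{Cross-ratios of an exact weighting}

Suppose that $w'$ is $2$-exact and $\|w'-w\|_\infty\leq T/8$.
Then $w'\leq-37T$ on null pairs, and $-T\leq w'\leq3T$ on the others.
On six points, a derangement that avoids null pairs has weight at least $-6T$, and any other has weight at most $-22T$.
Lemma~\ref{lem:force} thus applies whenever the derangements avoiding null pairs are exactly those following a bipartite graph with a perfect matching.

Write
\[
[y,y';z,z']\coloneqq w'(y,z)+w'(y',z')-w'(y,z')-w'(y',z).
\]
This is unchanged when the two pairs are exchanged.
If it vanishes, then $z$ may be replaced by $z'$ in any bracket whose other pair is $y,y'$.
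For distinct $p,q,r,t\in P$, define the cross-ratio $\chi(p,q;r,t)\coloneqq[a_p,a_q;b_r,b_t]$.

\begin{lemma}\label{lem:tree}
There is a weighting $\tau$ on $P$ such that, for all distinct $p,q,r,t$,
\[
\chi(p,q;r,t)=\tau(p,r)+\tau(q,t)-\tau(p,t)-\tau(q,r),
\]
and the largest of $\tau(p,q)+\tau(r,t)$, $\tau(p,r)+\tau(q,t)$ and $\tau(p,t)+\tau(q,r)$ is attained at least twice.
\end{lemma}
\begin{proof}
For $p\neq q$, write $w'(a_p,b_q)=\tau(p,q)+\theta(p,q)$ with $\tau$ symmetric and $\theta$ antisymmetric.
The non-null pairs in $\{a_p,a_q,a_r,b_p,b_q,b_r\}$ form a hexagon.
Its two perfect matchings have equal weight by Lemma~\ref{lem:force}, so $\theta(p,q)+\theta(q,r)+\theta(r,p)=0$.
Hence $\theta(p,q)=\phi(p)-\phi(q)$ for some $\phi\colon P\to\R$, and $\theta$ cancels in $\chi$.

The non-null pairs in $\{a_p,a_q,a_r,b_p,b_q,b_t\}$ form a bipartite graph with three perfect matchings.
Their weights are the three sums in the statement, each increased by $\tau(p,q)+\phi(r)-\phi(t)$.
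Apply Lemma~\ref{lem:force} again.
\end{proof}

\begin{lemma}\label{lem:invariance}
If $Q_g=\{p,q,r,t\}$, then $\chi(p,q;r,t)=\chi(gp,gq;gr,gt)$.
\end{lemma}
\begin{proof}
Consider six distinct points $x,o,y,y',z,z'$ such that
\[
xy,\ xy',\ xz,\ xz',\ yy'\ \text{are null},
\qquad
xo,\ yz,\ yz',\ y'z,\ y'z'\ \text{are not null}.
\]
A derangement avoiding null pairs must exchange $x$ and $o$.
It must then map $\{y,y'\}$ onto $\{z,z'\}$, and hence $\{z,z'\}$ onto $\{y,y'\}$.
Lemma~\ref{lem:force}, applied to the graph formed by the five non-null pairs just listed, gives $[y,y';z,z']=0$.

Write $c_p=c^g_p$. By \eqref{eq:null}, each row of the following table satisfies these conditions, for any ordering $p,q,r,t$ of $Q_g$:
\[
\begin{array}{c|c|c|c}
x&o&y,\ y'&z,\ z'\\\hline
b_p&a_q&b_r,\ b_t&a_p,\ c_p\\
c_r&b_p&c_p,\ c_q&b_r,\ a_{gr}\\
a_{gp}&b_{gq}&a_{gr},\ a_{gt}&c_p,\ b_{gp}
\end{array}
\]
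Using each row twice, once for each point of the pair being replaced, we obtain
\[
[a_p,a_q;b_r,b_t]=[c_p,c_q;b_r,b_t]=[c_p,c_q;a_{gr},a_{gt}]=[b_{gp},b_{gq};a_{gr},a_{gt}].
\]
The last bracket is $\chi(gr,gt;gp,gq)$, which equals $\chi(gp,gq;gr,gt)$ by Lemma~\ref{lem:tree}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemma~\ref{lem:pfaffian}, it remains to rule out $w'$.
For distinct finite $p,q\in P$, put $\lambda(p,q)=\tau(p,q)-\tau(p,\infty)-\tau(q,\infty)$.
Then $\chi(p,\infty;r,t)=\lambda(p,r)-\lambda(p,t)$. Set
\[
\xi_j\coloneqq\chi(0,\infty;s_j,1)=\lambda(0,s_j)-\lambda(0,1).
\]
Lemma~\ref{lem:invariance} for $g_*$ gives $\chi(1,\infty;0,2)=\chi(1,\infty;2,0)$, so $\lambda(0,1)=\lambda(1,2)$.
By Lemma~\ref{lem:tree} for $\{\infty,0,1,2\}$, the largest of $\lambda(0,1)$, $\lambda(1,2)$ and $\lambda(0,2)$ is attained twice.
Since $s_0=2$, it follows that $\xi_0\leq0$.

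Lemma~\ref{lem:invariance} for $g_j$ gives
\[
\xi_j=\chi(\infty,0;s_j,s_{j+1})=\lambda(0,s_{j+1})-\lambda(0,s_j)=\xi_{j+1}-\xi_j.
\]
Hence $\xi_\ell=2^\ell\xi_0\leq0$.
On the other hand, $\xi_\ell=[a_0,a_\infty;b_s,b_1]$.
Here $|\langle a_0,b_s\rangle|=2^T$, and the other three pairings have absolute value $1$.
Therefore $\xi_\ell\geq T-4(1+T/8)>0$, a contradiction.
\end{proof}

\section{Linear systems in dimension five}\label{sec:quadratic}

The construction above spends six points on each doubling.
To reach the exponent $N^2$, we store the variables in the entries of a matrix and let a linear number of auxiliary points select quadratically many equations.

\subsection{Selecting equations}

Let $G_1=(U_1,E_1)$ and $G_2=(U_2,E_2)$ be graphs on disjoint sets.
For a matrix $Y\colon U_1\times U_2\to\R$ and edges $e=uu'\in E_1$ and $e'=vv'\in E_2$, put
\[
\partial Y(e,e')\coloneqq Y(u,v)+Y(u',v')-Y(u,v')-Y(u',v).
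\]
This is defined up to a sign, which will not matter.
In the next proposition, nothing is assumed about $\partial Y$ outside the selected set $\cE$.

\begin{prop}\label{prop:select}
Let $G_1,G_2$ be connected and triangle-free, each with at least two edges.
Let $\cE\subset E_1\times E_2$ be nonempty, let $T>0$, and let $Y$ have entries in $[0,T]$.
There is a weighting $w$ on $|U_1|+|U_2|+3|E_1|+3|E_2|$ points, with $\|w\|_\infty\leq1400T$, such that:
\begin{enumerate}
\item $h_5(w)\leq\max_{\cE}|\partial Y|$;
\item if $w'$ is $5$-exact and $\|w'-w\|_\infty\leq T$, then some matrix $Y'$ satisfies $\partial Y'=0$ on $\cE$ and $\|Y'-Y\|_\infty\leq\|w'-w\|_\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
For each edge $e$ of either graph, add a set $Z_e=\{z^0_e,z^1_e,z^2_e\}$ of new points, called \emph{selectors}.
Call the five-element set $B_e=e\cup Z_e$ a \emph{block}, and call $V_i=\bigcup_{e\in E_i}B_e$, for $i=1,2$, the two \emph{sides}.
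A pair of points is \emph{linked} if its points lie on different sides or in a common block. Otherwise it is \emph{free}.

A selector lies in only one block, and two blocks share at most one point.
Moreover, every set of pairwise linked points on one side lies in a block.
This is clear if the set contains a selector.
Otherwise it is a clique of $G_i$, and hence is contained in an edge.

Let $K=200T$. Put $\rho=K$ on $U_1\cup U_2$ and $\rho=3K$ on selectors.
On linked pairs define
\[
\kappa(u,v)=Y(u,v)\quad(u\in U_1,\ v\in U_2),
\qquad
\kappa(z^i_e,z^i_{e'})=0\quad((e,e')\in\cE,\ i=1,2),
\]
and $\kappa=K$ in all other cases. Define the \emph{cost} of a pair by
\[
\gamma(x,x')=\begin{cases}\rho(x)+\rho(x')+\kappa(x,x')&\text{if $xx'$ is linked},\\0&\text{if $xx'$ is free},\end{cases}
\]
and let $w=-\gamma$. Then $\|w\|_\infty\leq7K=1400T$.

\textit{Proof of (i).}
Let $S$ be a set of twelve points with positive gap.
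Lemma~\ref{lem:potential} gives a unique cheapest perfect matching $\cM$ and a function $t=-f$ on $S$ such that $t(x)+t(x')\leq\gamma(x,x')$, with equality exactly on $\cM$.
In particular,
\begin{equation}\label{eq:linked}
\text{if $xx'\notin\cM$ and $t(x)+t(x')\geq0$, then $xx'$ is linked.}
\end{equation}
The ends of a free edge of $\cM$ have opposite values of $t$.
Choose an end with $t\geq0$ as its \emph{head}, and call the other end its \emph{tail}.

\emph{Step 1: each side contains at most two free edges of $\cM$.}
Suppose that there are three, with heads $x_j$ and tails $o_j$, ordered so that $t(x_1)\geq t(x_2)\geq t(x_3)$.
By \eqref{eq:linked}, both $\{x_1,x_2,x_3\}$ and $\{x_1,x_2,o_3\}$ are pairwise linked.
Each lies in a block, and these blocks coincide because they share two points.
Then $x_3o_3$ is linked, a contradiction.

\emph{Step 2: bounds on $t$.}
By Step~1, at least two of the six edges of $\cM$ are linked.
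Put $\sigma=t-\rho$.
Every pair in $S$ satisfies $\sigma(x)+\sigma(x')\leq K$, and every linked edge $yy'\in\cM$ satisfies $\sigma(y)+\sigma(y')\geq0$.
Each $x\in S$ avoids some linked edge $yy'\in\cM$.
Adding the inequalities for $xy$ and $xy'$ gives $\sigma(x)\leq K$.
Consequently $\sigma\geq-K$ at both ends of each linked edge of $\cM$.

It follows that $t\leq2K$ on $S\cap(U_1\cup U_2)$.
It also follows that each end of a linked edge of $\cM$ has $t\geq0$, and has $t\geq2K$ if it is a selector.

\emph{Step 3: the shape of $S$.}
Fix a side.
Its points in $S$ other than tails have $t\geq0$, and no two of them form a free edge of $\cM$.
By \eqref{eq:linked}, they are pairwise linked, so they lie in one block $B_e$.
The tails on this side lie outside $B_e$, because their heads lie inside.
We claim that
\begin{equation}\label{eq:heads}
\text{if some $z\in Z_e$ lies on a linked edge of $\cM$, then all heads on this side are selectors.}
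\end{equation}
Indeed, let $x$ be a head with tail $o$.
The pair $zo$ is free and is not in $\cM$, so $t(x)=-t(o)>t(z)\geq2K$.
By Step~2, $x$ is a selector.

Suppose that the side contains two free edges of $\cM$, with $t(x_1)\geq t(x_2)$.
By \eqref{eq:linked}, $x_1$ is linked to $o_2\notin B_e$, so $x_1$ is not a selector.
By \eqref{eq:heads}, the only point of $Z_e$ that can belong to $S$ is $x_2$.
The side then contains at most five points of $S$: the two ends of $e$, one point of $Z_e$, and two tails.
With no free edge the side also contains at most five points of $S$, and with one free edge it contains at most six.

Since $|S|=12$, each side contains exactly one free edge of $\cM$, and
\begin{equation}\label{eq:shape}
S=B_e\cup B_{e'}\cup\{o,o'\},
\qquad e\in E_1,\quad e'\in E_2,\quad o\in V_1\setminus B_e,\quad o'\in V_2\setminus B_{e'},
\end{equation}
where $o,o'$ are the tails. By \eqref{eq:heads}, both heads are selectors.

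\emph{Step 4: the gap.}
If $(e,e')\notin\cE$, then exchanging the head in $Z_e$ with another point of $Z_e$ gives a different matching of the same cost.
Hence $(e,e')\in\cE$.
Let $G$ be the bipartite graph on $S$ with edges
\begin{equation}\label{eq:G}
z^0_eo,\qquad z^0_{e'}o',\qquad z^1_ez^1_{e'},\qquad z^2_ez^2_{e'},\qquad uv\quad(u\in e,\ v\in e').
\end{equation}
Its two perfect matchings cost at most $16K+2T$.
The cost of $\cM$ is $16K$ plus the sum of $\kappa$ over its four linked edges.
So none of these edges has $\kappa=K$, and $\cM$ matches the two ends of $e$ with the two ends of $e'$.
Matching them the other way changes the cost by $|\partial Y(e,e')|$.
By Lemma~\ref{lem:potential}, $\gap_w(S)\leq|\partial Y(e,e')|$.

\textit{Proof of (ii).}
Let $(e,e')\in\cE$. Choose any $S$ as in \eqref{eq:shape}, and let $G$ be as in \eqref{eq:G}.
Put $t=13K/4$ at $z^0_e$ and $z^0_{e'}$, put $t=-13K/4$ at $o$ and $o'$, and put $t=\rho$ at the other eight points.
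Replacing $\gamma(x,x')$ by the reduced cost $\gamma(x,x')-t(x)-t(x')$ changes the cost of every derangement of $S$ by the same amount.
The reduced cost is
\begin{itemize}
\item between $0$ and $T$ on the edges of $G$;
\item at least $K/2$ on the other pairs inside $B_e\cup B_{e'}$;
\item at least $K/4$ between $\{o,o'\}$ and the eight points with $t=\rho$;
\item at least $4K$ on the linked pairs $oz^0_{e'}$, $o'z^0_e$ and $oo'$.
\end{itemize}
For the cost $-w'$, a derangement following $G$ therefore has reduced cost at most $24T$.
Any other derangement has reduced cost at least $K/4-12T=38T$.
By Lemma~\ref{lem:force}, the two perfect matchings of $G$ have equal $w'$-weight.
Thus the matrix $Y'(u,v)\coloneqq-w'(u,v)-2K$ satisfies $\partial Y'(e,e')=0$.
Finally, $Y'-Y=w-w'$ on $U_1\times U_2$.
\end{proof}

\subsection{A chain of quadratic length}

\begin{theorem}\label{thm:five}
For every integer $\ell\geq4$ there is a $(5,2^{\ell^2-3})$-obstruction on at most $218\ell$ points of norm at most $1400\cdot2^{\ell^2}$.
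\end{theorem}
\begin{proof}
Let $\Gamma$ be the graph on $\{*,1,\dots,3\ell\}$ in which $*$ is adjacent to all other vertices, and $i$ is adjacent to $j$ when $0<|i-j|\leq4$.
It has at most $15\ell$ edges.
We first use a copy of $\Gamma$ for the rows and another for the columns. Put
\[
\tilde Y(i,j)=Y(i,j)-Y(i,*)-Y(*,j)+Y(*,*).
\]
Each of the following conditions has the form $\partial Y(e,e')=0$:
\begin{itemize}
\item a given entry of $\tilde Y$ vanishes;
\item two entries of $\tilde Y$ in the same row or column, at most four places apart, are equal;
\item the two diagonals of a contiguous $2\times2$ square of $\tilde Y$ have equal sums.
\end{itemize}

Cut the $3\ell\times3\ell$ array into $3\times3$ cells.
Number them $0,\dots,\ell^2-1$ row by row from the top, in alternating directions, so that consecutive cells share a side.
In each cell, impose conditions that force $\tilde Y$ to have the form
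\begin{equation}\label{eq:cell}
\begin{pmatrix}\xi&\xi&\xi\\\xi&0&\xi\\\xi&\xi&2\xi\end{pmatrix}.
\end{equation}
Namely, equate neighbouring entries marked $\xi$, make the centre vanish, and use the lower right square.
Next, equate the lower right entry of each cell but the last with an entry marked $\xi$ in the following cell.
Such an entry exists in the same row or column, at distance $1$ or $4$.
Finally, require $\tilde Y(1,1)=0$.
Every solution $Y'$ of all these conditions has $\tilde Y'=0$.

Let $Y$ vanish on row $*$ and column $*$, and let it equal \eqref{eq:cell} with $\xi=2^j$ on cell $j$.
Its largest entry is $T=2^{\ell^2}$.
It satisfies every condition except the final one, which it violates by $1$.
Every solution $Y'$ has $\|Y'-Y\|_\infty\geq T/4$.

To remove triangles, subdivide each edge of both copies of $\Gamma$.
Call one half of each edge \emph{passive}, and let the other half represent the original edge.
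Extend $Y$ by identifying each midpoint with the other end of its passive half.
Let $\cE$ consist of the pairs representing the conditions above, together with all pairs $(e,e')$ in which $e$ or $e'$ is passive.
Then $|\partial Y|\leq1$ on $\cE$.

Suppose that $\partial Y'=0$ on $\cE$.
Since the graphs are connected, two rows of $Y'$ joined by a passive edge differ by a constant, and the same holds for columns.
The restriction of $Y'$ to the original vertices therefore satisfies the original conditions, and again $\|Y'-Y\|_\infty\geq T/4$.

Each subdivided graph has at most $18\ell+1$ vertices and $30\ell$ edges.
Proposition~\ref{prop:select} now gives a $(5,T/8)$-obstruction on at most $218\ell$ points.
\end{proof}

\section{Uniform approximation}\label{sec:uniform}

For the upper bound we use the following sensitivity theorem for linear inequalities.

\begin{theorem}[Cook, Gerards, Schrijver and Tardos \cite{CGST}; see {\cite[Thm.~10.5]{Sch}}]\label{thm:cgst}
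Let $B$ be an integer matrix with $D$ columns whose subdeterminants have absolute value at most $\Delta\geq1$.
If $Bx\leq b$ and the system $Bx'\leq b'$ is solvable, then it has a solution with $\|x'-x\|_\infty\leq D\Delta\|b'-b\|_\infty$.
\end{theorem}

\begin{prop}\label{prop:upper}
Every $N$-point metric space satisfies $e_m(X)\leq N^2(2n)^{\binom N2}\hyp_m(X)$.
\end{prop}
\begin{proof}
For each $n$-tuple of distinct points, fix distinct permutations $\alpha,\beta$ that attain $P_{(1)}$ and $P_{(2)}$ for $d_X$.
On an unknown $d'\in\R^D$, where $D=\binom N2$, impose $p_\pi\leq p_\alpha$ and $p_\pi\leq p_\beta$ for all these tuples and all permutations $\pi$.
Impose also nonnegativity and the triangle inequalities.
This is a homogeneous system $Bd'\leq0$. It has the solution $0$, and all its solutions are pseudometrics of dimension at most $m$.
Every coordinate of $Bd_X$ is at most $2\hyp_m(X)$.
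The rows of $B$ are integer vectors of $\ell^1$ norm at most $2n$, so its subdeterminants are at most $(2n)^D$ in absolute value.
Apply Theorem~\ref{thm:cgst}.
\end{proof}

\begin{prop}\label{prop:examples}
Let $m\geq2$ and $\ell\geq4$. There is a metric space $X$ with
\[
\hyp_m(X)\leq4,\qquad e_m(X)\geq T,\qquad T\leq\diam(X)\leq CT,
\]
where $|X|\leq6\ell+2m+8$ and $T=2^{\ell-3}$.
If $m\geq5$, there is also such a space with $|X|\leq218\ell+2m$ and $T=2^{\ell^2-3}$.
\end{prop}
\begin{proof}
Apply Lemma~\ref{lem:suspend} $m-2$ times to Theorem~\ref{thm:two}, or $m-5$ times to Theorem~\ref{thm:five}.
The result is an $(m,T)$-obstruction of norm $W\leq CT$.
Apply Lemma~\ref{lem:metric} with $K=4nW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The upper bound is Proposition~\ref{prop:upper}.
For each lower bound, take the largest $\ell$ for which the bound on $|X|$ in Proposition~\ref{prop:examples} is at most $N$, and divide the metric by $4$.
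\end{proof}

\section{Approximation from hyperbolicity distributions}\label{sec:mean}

\subsection{The qualitative theorem}

A property of edge-coloured finite complete graphs is \emph{hereditary} if it is preserved by relabelling and deleting vertices.

\begin{theorem}[Austin and Tao {\cite[Thm.~1.5]{AT}}, extending \cite{AS}]\label{thm:at}
Fix a finite set of colours, a hereditary property $\mathcal P$, and $\epsilon>0$.
There are an integer $q$ and $\beta>0$ such that the following holds.
If a coloured complete graph has at least $q$ vertices, and at most a fraction $\beta$ of its $q$-element subsets fail $\mathcal P$, then it can be given property $\mathcal P$ by recolouring at most a fraction $\epsilon$ of its edges.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Call a pseudometric \emph{admissible} if it takes values in $[0,1]$ and $F$ vanishes on all its $n$-tuples.
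Use the multiples of $\epsilon$ in $[0,1]$ as colours.
Let $\mathcal P$ be the hereditary property of being uniformly within $2\epsilon$ of an admissible pseudometric, and take $q,\beta$ from Theorem~\ref{thm:at}.

The pseudometrics on $q$ points with values in $[0,1]$ form a compact set.
Hence there is $\theta>0$ such that any of them with $F\leq\theta$ on all $n$-tuples is within $\epsilon$ of an admissible one.
Put $\eta=\beta\theta/(2q^n)$.

Let $X$ satisfy the hypotheses, and sample $x_1,\dots,x_R$ independently from its measure $\mu_X$.
Colour the pair $ij$ by $d_X(x_i,x_j)$ rounded down to a multiple of $\epsilon$.
On a tuple of distinct indices, $F$ has expectation at most $\eta$. On the other tuples it vanishes.
So a given set of $q$ indices fails $\mathcal P$ with probability at most $q^n\eta/\theta=\beta/2$.
With probability at least $1/2$, at most a fraction $\beta$ of these sets fail.
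As $X$ is bounded and separable, the empirical measure converges to $\mu_X$ in $\W_1$ almost surely.
For large $R$, we can therefore fix a sample for which, in addition, this distance is at most $\epsilon$.

Theorem~\ref{thm:at} gives an admissible pseudometric $d'$ on $\{1,\dots,R\}$ with $|d'(i,j)-d_X(x_i,x_j)|\leq3\epsilon$ on all but a fraction $\epsilon$ of the pairs.
The mean of this difference is at most $4\epsilon$.
Let $Y$ be the metric quotient of $d'$, with the image of the uniform measure.
Couple $x\sim\mu_X$ with a uniform index $i$ so that the mean of $d_X(x,x_i)$ is at most $\epsilon$.
This coupling gives $\GW(X,Y)\leq\frac12(4\epsilon+2\epsilon)=3\epsilon$.
Replacing $\epsilon$ by $\epsilon/3$ completes the proof.
\end{proof}

\subsection{Rates}

A coupling may split atoms. The next lemma shows that this does not remove the obstructions.

\begin{lemma}\label{lem:transversal}
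If $X$ has $N$ points and the uniform measure, then
\[
\bar e_m(X)\geq\frac1{N^2}\inf_{d'}\sum_{\{x,x'\}}|d_X(x,x')-d'(x,x')|\geq\frac{e_m(X)}{N^2},
\]
where $d'$ runs over the pseudometrics on $X$ of dimension at most $m$.
\end{lemma}
\begin{proof}
Let $\pi$ couple $X$ with a space $Y$ of dimension at most $m$.
Independently for each $x\in X$, draw $y_x$ from the conditional law of $\pi$ given $x$.
Then $d'(x,x')=d_Y(y_x,y_{x'})$ has dimension at most $m$.
The expectation of the sum in the statement is at most $\frac12N^2\iint|d_X-d_Y|\,d\pi\,d\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\textit{(i)}
In Proposition~\ref{prop:examples}, take the least $\ell\geq4$ with $4/T\leq\eta$.
Rescale $X$ to diameter $1$ and give it the uniform measure.
Then $\hyp_m(X)\leq\eta$ and $e_m(X)\geq c$, so $\bar e_m(X)\geq c/N^2$ by Lemma~\ref{lem:transversal}, where $N=|X|$.
The first family has $N\leq C\log(1/\eta)$, and the second has $N^2\leq C\log(1/\eta)$.

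\textit{(ii)}
For the lower bound, rescale the first family in \textit{(i)} to diameter $N^{-1/s}$.
The covering condition holds with one set if $r\geq N^{-1/s}$, and with singletons otherwise.
The deficits are still at most $\eta$, and $\bar e_m(X)\geq cN^{-2-1/s}$.

For the upper bound, partition $X$ into $q\leq ar^{-s}$ Borel sets of diameter at most $r$.
From each set of mass at least $r/q$, independently draw a representative from the conditional measure.
Let $X_0$ be the set of representatives.
Summing over tuples of distinct representatives shows that the expectation of $\hyp_m(X_0)$ is at most $(q/r)^n\eta$.
Fix a choice with $\hyp_m(X_0)\leq(q/r)^n\eta$.

Map each of these sets to its representative, and map the remaining mass, which is at most $r$, to any representative.
The mean displacement is at most $2r$.
With the pushforward measure on $X_0$, we get $\GW(X,X_0)\leq2r$.
Proposition~\ref{prop:upper} yields
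\[
\bar e_m(X)\leq2r+2^{Cq^2}(q/r)^n\eta.
\]
Take $r=C_1(\log(1/\eta))^{-1/(2s)}$, with $C_1$ so large that $2^{Cq^2}\leq\eta^{-1/2}$.
For small $\eta$, the second term is at most $r$.

\textit{(iii)}
Let $k=2m'+2$.
Behrend's construction \cite{Beh}, in the form of \cite[Lem.~3.1]{Alo}, gives a set $D\subset\{1,\dots,\ell\}$ with $|D|\geq\ell e^{-C\sqrt{\log\ell}}$ in which $u_1+\dots+u_k=ku_0$ has only constant solutions.
Let $X=\{0,\dots,k-1\}\times\{1,\dots,k\ell\}$ with the uniform measure, and consider the sets
\[
Q_{y,u}=\{(i,y+iu):0\leq i<k\}\qquad(1\leq y\leq\ell,\ u\in D).
\]
No two of them share a pair of points.
Join two points if they lie in a common $Q_{y,u}$ and their first coordinates do not form a pair $\{2j,2j+1\}$.

Consider a triangle of this graph, with first coordinates $i_1<i_2<i_3$.
The slopes of its edges lie in $D$ and satisfy $(i_2-i_1)u_{12}+(i_3-i_2)u_{23}=(i_3-i_1)u_{13}$.
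Adding copies of $u_{13}$ to both sides gives an equation of the form above, so the three slopes agree.
Thus every triangle lies in one $Q_{y,u}$, and there are at most $k^3\ell^2$ triangles.

Let $d_X=1/2$ on joined pairs and $d_X=1$ on all other pairs of distinct points.
Suppose that $\hyp_m(\mathbf{x})>0$.
The points of $\mathbf{x}$ are then distinct, and the unique maximizing permutation is an involution.
Its fixed points are even in number, and exchanging two of them would not decrease $p_\alpha$. So it has none.
Lemma~\ref{lem:potential} therefore applies with $w=d_X$.
Each of the $m+1\geq3$ edges of the matching has an end with $f\leq1/2$, and two such ends on different edges are at distance less than $1$.
Hence $\mathbf{x}$ contains a triangle.
It follows that $\mhyp_m(X)\leq C/\ell$.

On $Q_{y,u}$, the permutation that exchanges the points with first coordinates $2j$ and $2j+1$, for all $j$, has $p_\alpha=k$.
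Every other permutation has $p_\alpha\leq k-1$.
So the $m'$-th deficit of this tuple is at least $1/2$.
By \eqref{eq:lip}, a pseudometric of dimension at most $m'$ differs from $d_X$ by at least $1/(2k)$ on some pair in each $Q_{y,u}$.
Lemma~\ref{lem:transversal} gives
\[
\bar e_{m'}(X)\geq\frac{\ell|D|}{2k(k^2\ell)^2}\geq c\,e^{-C\sqrt{\log\ell}}.
\]
Choose $\ell$ of order $1/\eta$, large enough that $\mhyp_m(X)\leq\eta$.
\end{proof}

\section{Applications in Hamming geometry}\label{sec:hamming}

An integer weighting can be realized, up to scaling and an additive constant, by prescribing how many mutations each pair of sequences shares.

\begin{proof}[Proof of Corollary~\ref{cor:hamming}]
By Theorem~\ref{thm:two} and Lemma~\ref{lem:suspend}, there is an $(m,2^{\ell-3})$-obstruction of norm at most $C2^\ell$ on $N=6\ell+2m+8$ points.
Round it to an integer weighting $w$, and put $W=\|w\|_\infty$.
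Then $h_m(w)\leq4+n$, and no $m$-exact weighting is within $2^{\ell-3}-1$ of $w$.

We assign a binary word to each point.
For each pair $xx'$, introduce $W-w(x,x')$ sites at which exactly the words of $x$ and $x'$ carry a $1$.
Each word now has at most $2NW$ ones.
Add sites at which a single word carries a $1$, until every word has exactly $J=(2N+4n+1)W$ ones.
The Hamming distances between the words are
\[
2J-2\bigl(W-w(x,x')\bigr)=2\bigl(K+w(x,x')\bigr),\qquad K=J-W\geq4nW.
\]
By Lemma~\ref{lem:metric}, the resulting set $X$ has $\hyp_m(X)\leq8+2n$ and $e_m(X)\geq2^{\ell-2}-2$.

At most $NJ\leq C_2\ell^22^\ell$ sites are used, where $C_2$ depends only on $m$.
Given $L$, take the largest $\ell$ with $C_2\ell^22^\ell\leq L$, and pad the words with zeros.
Then $N\leq C\log L$ and $2^\ell\geq cL/\log^2L$.
\end{proof}

\end{document}
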